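# Discarded Scales as Parity Checks: Sharp Moment Conditions for Multiwavelet Denoising of a Signal and Its Derivative

Claude

*Autonomous unpublished manuscript*

***Abstract*—The blockwise Efromovich–Pinsker estimator has been proposed for denoising a signal and its derivative under eight noise moments. We determine how many moments are needed when any estimator may be used and the oracle inequality must hold uniformly over all signals. The data are periodic, the loss is measured on wavelet coefficients, and the errors are independent with known variance and $p\ge2$ bounded moments. If a fixed number of the finest scales is discarded, the retained signals form a real code with minimum distance $d$. For $n$ observations and blocks of length $L$, the best oracle factor for the derivative has order $1+(n^3L)^{2/(pd)}/L$. For the signal, the same formula holds with $n$ in place of $n^3$, up to a logarithm. Thus, a bounded factor for the derivative requires eight moments if nothing is discarded. For cristina biwavelets with the interpolation prefilter and sufficiently long blocks, $8/3$ moments suffice if one scale is discarded, and two suffice if two are discarded. Estimators that ignore the discarded coefficients cannot achieve this gain. For $L\le\log n$ and finite variance, discarding $\log_2\log n+O(1)$ scales is necessary and sufficient for a factor of order $(\log n)/L$.**

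***Index Terms*—Efromovich–Pinsker estimator, heavy tails, lower bound, minimum distance, oracle inequality.**

## I. Introduction

BLOCKWISE shrinkage is well understood when the noise is Gaussian. Term-by-term thresholding comes within a factor of order $\log n$ of its oracle [9]. Blocks of length $\log n$ make the factor bounded [5], and block thresholding also adapts when a derivative is estimated [6].

Efromovich, Lakey, Pereyra, and Tymes [10] combined the blockwise Efromovich–Pinsker (EP) estimator with their cristina biwavelets. They emphasized that the errors need only eight moments and that one estimate serves for both the signal and its derivative. Their oracle inequality is stated for a given signal. We ask how far these two properties extend when the constant must be uniform over all signals.

Let us explain the difficulty. An outlier looks like a narrow spike in the signal. The oracle keeps a true spike at a small cost, so an estimator that mimics it must keep large outliers too. Now suppose that the oracle discards a few of the finest scales. Every signal that it can reproduce then occupies at least $d$ samples, where $d$ depends on the filter bank. Fewer than $d$ outliers leave a trace in the discarded coefficients. To escape detection, $d$ outliers of size $T$ must occur together, and under $p$ moments this has probability of order at most $T^{-pd}$.

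We show that $pd$ is exactly the effective number of moments. Theorem 1 gives a lower bound for all estimators and a modified EP estimator that attains it, up to a constant for the derivative and up to a logarithm for the signal. Table I lists some consequences. The theorem also shows that, for $pd>2$ and blocks too short for a bounded derivative factor, no single estimator is optimal for both problems. Theorem 2 lets the number of discarded scales grow and recovers the Gaussian factors under finite variance.

TABLE I
NECESSARY AND SUFFICIENT CONDITIONS FOR A BOUNDED ORACLE FACTOR
(CRISTINA BIWAVELETS, $-1/2<s<1/7$, INTERPOLATION PREFILTER)

| Discarded scales | 0 | 1 | 2 |
|---|---|---|---|
| Minimum distance $d$ | 1 | 3 | 7 |
| Least $p\ge2$ for the signal | 4 | 2 | 2 |
| Least $p\ge2$ for the derivative | 8 | 8/3 | 2 |
| Order of the shortest blocks for the derivative, $p=8$ | $n$ | $n^{3/11}$ | $n^{1/9}$ |

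The closest earlier work is by Averkamp and Houdré. They studied ideal thresholding for non-Gaussian noise in [1]. In [2], they used the fact that a running median multiplies the number of moments to obtain Gaussian rates over Besov balls for symmetric heavy-tailed noise. They also asked about transferring the ideal, or oracle, framework to heavy tails by median filtering [2, Remark 3.5]. We make this transfer for finite variance by a different device, whose bias is controlled by the oracle's own bias. Neither smoothness nor symmetry is assumed.

Wavelet median regression [3] gives further results over smoothness classes. The polynomial price of heavy tails in the sparse vector model [7] is analogous to our case $d=1$. Treating filter banks as real codes and detecting impulses by syndromes is an established idea; see [12]. To our knowledge, the role of the minimum distance in optimal risk bounds is new.

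## II. Multiwavelet Denoising

We observe
$$Y_i=f_i+\epsilon_i,\qquad i\in\mathbb Z_n,\qquad n=r2^J,$$
where $f\in\mathbb R^n$ is arbitrary. The errors are called *admissible* if they are independent and
$$E\epsilon_i=0,\qquad E\epsilon_i^2=1,\qquad E|\epsilon_i|^p\le M.$$
Here $p\ge2$ and $M>\mu_p:=E|N(0,1)|^p$ are fixed.

We use periodized biorthogonal multiwavelets of multiplicity $r$. The primal and dual generators are assumed to be bounded and compactly supported and to generate Riesz bases. The prefilter is critically sampled, and both it and its inverse have finite impulse response. It maps a vector $x$ to a function $F_x=\sum_i x_i\varphi_i$ in the finest approximation space on the unit circle. Each $\varphi_i$ is bounded by $C$ and supported within $C/n$ of $i/n$.

Throughout, $n$ is sufficiently large. Constants $C$ may depend on the wavelet, the prefilter, $p$, and $M$, and $\asymp$ denotes equality up to such constants.

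Scale $j=1$ is the finest. Scale $j$ has $n_j=n2^{-j}$ wavelet coefficients, and the $r$ scaling coefficients are adjoined to scale $J$. Write
$$\theta_\lambda(x)=\sqrt n\,\langle F_x,\tilde\psi_\lambda\rangle=\langle w_\lambda,x\rangle,\qquad x=\sum_\lambda\theta_\lambda(x)v_\lambda.$$
Then $\sum_\lambda\theta_\lambda(x)^2\asymp\|x\|^2$. The letter $j$ always denotes the scale of the coefficient or block at hand, and $h=2^{-j}$.

By boundedness and compact support, $w_\lambda$ and $v_\lambda$ vanish outside a cyclic interval $I_\lambda$, and
$$|I_\lambda|\le C/h,\qquad \|w_\lambda\|_\infty+\|v_\lambda\|_\infty\le C\sqrt h. \tag{1}$$
An interval of length $2^j$ meets at most $C$ of the intervals $I_\lambda$ of scale $j$. Put $\Delta_i=[i/n,(i+1)/n)$. We choose $I_\lambda$ so that $\bigcup_{i\in I_\lambda}\Delta_i$ carries $\tilde\psi_\lambda$ and is a union of dyadic intervals of length $r2^j/n$.

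As in the proof in [10], errors are measured on the coefficients:
$$\|x\|_\nu^2=\sum_\lambda n_j^{2\nu}\theta_\lambda(x)^2,\qquad \nu=0,1.$$
For $\nu=0$, this is equivalent to $n\int F_x^2$. For $\nu=1$, it is equivalent to $n\int[F_x^2+(F_x')^2]$ when the normalized derivatives of the wavelets form a Riesz system, as in the cristina construction.

Let us now describe the oracle. It discards the scales $j\le a$, where $0\le a<J$. Set $m=2^a$ and fix $1\le L\le n$. Each retained scale is partitioned into blocks $B$ with
$$L_j\le|B|\le2L_j,\qquad L_j=\min(L,n_j).$$
Write $\theta_\lambda=\theta_\lambda(f)$ and $V_B=\sum_{\lambda\in B}\|w_\lambda\|^2\asymp|B|$. On a block, the EP oracle has risk $\|\theta_B\|^2V_B/(\|\theta_B\|^2+V_B)$. Its total risk therefore has the order of
$$R_\nu(f)=1+\sum_Bn_j^{2\nu}\min(\|\theta_B\|^2,|B|)+\sum_{\lambda:\,j\le a}n_j^{2\nu}\theta_\lambda^2, \tag{2}$$
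where the first term accounts for the unshrunk scaling coefficients. The *oracle factor* of an estimator $\hat f$ is
$$\Lambda_\nu=\max\Big\{1,\ \sup\frac{E\|\hat f-f\|_\nu^2}{R_\nu(f)}\Big\},$$
with the supremum over all signals and all admissible errors.

Let $\Pi x=\sum_{\lambda:\,j\le a}\theta_\lambda(x)v_\lambda$ be the discarded part of $x$. The same filters define $\Pi$ for sequences on $\mathbb Z$. The *minimum distance* $d$ is the least number of nonzero entries in a nonzero, finitely supported sequence with $\Pi x=0$. If $a=0$, then $d=1$.

We next construct the estimator. A *syndrome* is a family $\rho=(\rho_i)_{i\in\mathbb Z_n}$ of seminorms such that
$$\rho_i(x)=\rho_i(\Pi x),\qquad \rho_i(x)\le\sum_kU_{ik}|x_k|. \tag{3}$$
Here $U$ is a nonnegative matrix with row and column sums at most $C$, and $U_{ik}=0$ if $\operatorname{dist}(i,k)>Cm$. Explicit syndromes are given in (11) and (14).

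For a retained $\lambda$, let $N_g(y)$ be the sum of the $g$ largest values of $|y_i|$, $i\in I_\lambda$, or of all of them if there are fewer. Take a power of two $K\le Cm$, put $\mathcal G=\{1,2,4,\dots,K\}$, and define
$$\Gamma_\lambda(x)=A\max_{g\in\mathcal G}\big(\sqrt h\,N_g(\rho(x))-b\sqrt g\big)_+,$$
where $A$ and $b$ are sufficiently large constants. First, each retained coefficient is soft thresholded at this level, which is computed from the discarded scales:
$$\check\theta_\lambda=\operatorname{sgn}(\theta_\lambda(Y))\big(|\theta_\lambda(Y)|-\Gamma_\lambda(Y)\big)_+.$$
Second, the EP weights are applied:
$$\hat\theta_B=\Big(1-\frac{V_B}{\|\check\theta_B\|^2}\Big)\mathbf 1\{\|\check\theta_B\|^2>c|B|\}\,\check\theta_B. \tag{4}$$
The discarded coefficients are estimated by zero. We always take $c\ge8$ and large enough that $V_B\le c|B|$. For $a=0$, the first step does nothing.

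Two lemmas reduce the analysis to the variables
$$Z_\lambda=\big(|\langle w_\lambda,\epsilon\rangle|-\Gamma_\lambda(\epsilon)\big)_+,\qquad S_B=\sum_{\lambda\in B}Z_\lambda^2.$$
Clearly, $EZ_\lambda^2\le C$. By (3), $Z_\lambda$ depends only on the errors in the $Cm$-neighborhood $I_\lambda^*$ of $I_\lambda$. Each $I_\lambda^*$ has length at most $C/h$ and meets at most $C$ others of its scale. Hence, every block splits into at most $C$ classes, within each of which the $Z_\lambda$ are independent.

*Lemma 1:* The estimator (4) satisfies
$$E\|\hat f-f\|_\nu^2\le Cc\,R_\nu(f)+8\sum_Bn_j^{2\nu}E\big[S_B\mathbf 1\{S_B>c|B|/4\}\big]. \tag{5}$$

*Proof:* We first show that $E\Gamma_\lambda(\epsilon)^2\le C$. Put $y_k=\sqrt h\,\epsilon_k$ for $k\in I_\lambda^*$, so that $\sum_kEy_k^2\le C_0$. Let $N_g^*$ be the sum of the $g$ largest $|y_k|$. A sum of $g$ rows of $U$ has entries at most $C$ and total mass at most $Cg$. Thus $\sqrt h\,N_g(\rho(\epsilon))\le CN_g^*$, and for large $b$,
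$$\Gamma_\lambda(\epsilon)\le CX,\qquad X:=\max_{g\in\mathcal G}\big(N_g^*-(2+C_0)\sqrt g\big)_+.$$

Let $X_g=\sum_k(|y_k|-g^{-1/2})_+$. Then $N_g^*\le\sqrt g+X_g$ and $\operatorname{Var}X_g\le C_0$. The inequality $(t-u)_+\le t^2/u$ gives $EX_g\le C_0\sqrt g$, and then
$$EX\le\sum_{g\in\mathcal G}E(X_g-EX_g-\sqrt g)_+\le\sum_{g\in\mathcal G}C_0/\sqrt g\le4C_0.$$
Since $X$ is 1-Lipschitz in each $y_k$, the Efron–Stein inequality gives $\operatorname{Var}X\le C_0$. This proves the claim.

Next, put $\beta_\lambda=A\sqrt h\,N_K(\rho(f))$. Then $|\Gamma_\lambda(Y)-\Gamma_\lambda(\epsilon)|\le\beta_\lambda$, so
$$E(\check\theta_\lambda-\theta_\lambda)^2\le C(1+\beta_\lambda^2),\qquad |\check\theta_\lambda|\le|\theta_\lambda|+\beta_\lambda+Z_\lambda. \tag{6}$$
By Cauchy–Schwarz and (3), the sum of $\beta_\lambda^2$ over scale $j$ is at most $CK2^{-j}\|\Pi f\|^2$. Also, $K\le Cm$, and the discarded scales carry the largest weights. Therefore
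$$\sum_{\lambda:\,j>a}n_j^{2\nu}\beta_\lambda^2\le CR_\nu(f). \tag{7}$$

Suppose that $\|\theta_B\|^2+\|\beta_B\|^2\ge|B|$. We always have $\|\hat\theta_B-\check\theta_B\|^2\le c|B|$, so (6) yields
$$E\|\hat\theta_B-\theta_B\|^2\le Cc\big[\min(\|\theta_B\|^2,|B|)+\|\beta_B\|^2\big].$$
Otherwise, $\|\theta_B\|+\|\beta_B\|\le\sqrt{c|B|}/2$. By (6), the block can be kept only if $S_B>c|B|/4$, and then $\|\hat\theta_B\|\le2\sqrt{S_B}$. Its loss is at most $2\|\theta_B\|^2+8S_B\mathbf 1\{S_B>c|B|/4\}$. Summing and using (7) gives (5). ∎

We need the following form of Bennett's inequality. If the $X_i$ are independent, $|X_i|\le t$, and $\sum EX_i^2\le V$, then for $g>0$,
$$P\Big(\Big|\sum(X_i-EX_i)\Big|\ge gt\Big)\le2\Big(\frac{\mathrm eV}{gt^2}\Big)^g. \tag{8}$$

Call a vector $e$ *$g$-detected* at $\lambda$ if $|\langle w_\lambda,e\rangle|\le A\sqrt h\,N_g(\rho(e))$.

*Lemma 2:* Let $g\in\mathcal G$, $t\ge\sqrt g$, and $u=t/(g\sqrt h)$. Put $e_k=\epsilon_k\mathbf 1\{k\in I_\lambda^*,\ |\epsilon_k|>u\}$. Then
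$$P(Z_\lambda>Ct)\le3(Cg/t^2)^g+P(e\text{ has at most }g\text{ nonzero entries and is not }g\text{-detected}).$$

*Proof:* Let $z=\epsilon-e$. By (3), $\rho_i(z)\le Cu$ on $I_\lambda$. If $e$ is $g$-detected, then
$$|\langle w_\lambda,e\rangle|\le A\sqrt h\,N_g(\rho(\epsilon))+C\sqrt h\,gu\le\Gamma_\lambda(\epsilon)+Ct,$$
and hence $Z_\lambda\le|\langle w_\lambda,z\rangle|+Ct$.

The expected number of nonzero entries of $e$ is at most $C/(hu^2)=Cg^2/t^2$. By independence, there are $g$ or more with probability at most $(Cg^2/t^2)^g/g!\le(Cg/t^2)^g$.

Finally, $|Ez_k|\le1/u$, so (1) gives $|E\langle w_\lambda,z\rangle|\le Cg/t\le Ct$. The summands of $\langle w_\lambda,z\rangle$ are bounded by $Ct/g$, and their second moments sum to at most $C$. Now apply (8). ∎

We can now state the main result. Its constants may also depend on $a$.

*Theorem 1:* Fix $a\ge0$, and put $q=pd/2$. The following statements hold for all $1\le L\le n$.

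i) There is a choice of $\rho,K,A,b$, and $c_0$ such that, for every $c\ge c_0$, the estimator (4) satisfies
$$\Lambda_\nu\le C\big[c+n^{2\nu+1}(cL)^{1-q}\big],\qquad\nu=0,1. \tag{9}$$

ii) For any estimator, put $\kappa=\min\{\Lambda_0\log(2+\Lambda_0),\Lambda_1\}$. If $\kappa<\infty$, then
$$\Lambda_\nu\ge C^{-1}n^{2\nu+1}(\kappa L)^{1-q},\qquad\nu=0,1. \tag{10}$$

iii) If the estimator depends only on the retained empirical coefficients, then (10) holds with $p/2$ in place of $q$.

*Proof:* i) Let $K\ge\max(q,5)$ be a fixed power of two. Choose $\ell\ge1$, independent of $n$, so that $\Pi_{ik}=0$ when $\operatorname{dist}(i,k)>\ell$. Take
$$\rho_i(x)=\max\{|(\Pi x)_k|:\ \operatorname{dist}(k,i)\le2\ell d\}. \tag{11}$$
This satisfies (3).

Suppose that no interval of length $2\ell d$ contains $d$ nonzero entries of $e$. Divide the support of $e$ into clusters by linking points at distance at most $2\ell$. Every cluster has fewer than $d$ points, and the images of different clusters under $\Pi$ have disjoint supports.

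The operator $\Pi$ commutes with shifts by $rm$, and up to such shifts there are finitely many possible clusters. By the definition of $d$, it is injective on the vectors supported by any one of them. Consequently, $|e_i|\le C\rho_i(e)$ for all $i$. If $e$ also has at most $K$ nonzero entries, then (1) shows that it is $K$-detected, provided that $A$ is large.

In Lemma 2 with $g=K$, the last probability is therefore at most $Ch^{-1}u^{-pd}\le Ch^{q-1}t^{-2q}$. Thus
$$P(Z_\lambda^2>x)\le C\pi(x),\qquad \pi(x):=h^{q-1}x^{-q}+x^{-K},\qquad x\ge1. \tag{12}$$

If $q=1$, then (9) follows from (5) and $ES_B\le C|B|$. Let $q>1$. Put $q'=\min(q,3/2)$ and fix $g\ge K/(q'-1)$. Consider one independent class in $B$, and let $x\ge C|B|$. By (12), the probability that one of its terms $Z_\lambda^2$ exceeds $x/(2g)$ is at most $C|B|\pi(x)$.

After truncation at this level, the means sum to at most $x/2$, and the second moments sum to at most $C|B|x^{2-q'}\le Cx^{3-q'}$. By (8), the truncated sum exceeds $x$ with probability at most $2(Cx^{1-q'})^g\le Cx^{-K}$. Combining the classes gives
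$$P(S_B>x)\le C|B|\pi(x),\qquad x\ge C|B|.$$

Integrating, we find that for large $c_0$ the sum in (5) is at most
$$C\sum_{j>a}n_j^{2\nu+1}\big[h^{q-1}(cL_j)^{1-q}+(cL_j)^{1-K}\big].$$
Since $L_j\ge hL$, the first terms contribute at most $Cn^{2\nu+1}(cL)^{1-q}$. So do the second terms with $L_j=L$, because $K\ge q$. The remaining terms contribute at most $C\sum_jn_j^{2\nu+2-K}\le C$. This proves (9).

ii) We use a constrained-risk argument in the spirit of [4]. Let $x$ be a sequence with $\Pi x=0$, exactly $d$ nonzero entries, and $\|x\|_\infty=1$. It has a nonzero wavelet coefficient $\gamma$ at some fixed scale $j_0$. Its shifts $x^{(k)}$ by multiples of $r2^{j_0}$ have this coefficient at $n/(r2^{j_0})$ distinct indices $\lambda_k$.

The signal $Tx^{(k)}$ has no discarded coefficients. By (1), on each scale it has at most $C$ nonzero coefficients, each of size at most $CT2^{-j/2}$. Hence
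$$R_1(Tx^{(k)})\le Cn^2L,\qquad R_0(Tx^{(k)})\le CL\log(2+T^2/L).$$
Take $T^2=C_1\kappa L$ with $C_1\ge1$. Under this signal and any admissible errors,
$$E(\hat\theta_{\lambda_k}-\gamma T)^2\le CL\min\{\Lambda_0\log(2+C_1\kappa),\Lambda_1\}\le C\kappa L(2+\log C_1).$$
For large $C_1$, this is at most $\gamma^2T^2/16$. The event $\mathcal A_k=\{|\hat\theta_{\lambda_k}|\ge|\gamma|T/2\}$ then has probability at least $3/4$.

Now choose independent, identically distributed errors $\epsilon_i=\sigma_0\zeta_i+\omega_i$. Here $\zeta_i$ is standard normal and independent of $\omega_i$. With probability $1-\eta$, $\omega_i$ is zero. Otherwise, it is drawn uniformly from the list of $2d$ numbers $\pm Tx_l$ with $x_l\ne0$. Take $\eta=\eta_0T^{-p}$ and $\sigma_0^2=1-E\omega_i^2$. Since $E\omega_i^2\le\eta_0$ and $E|\omega_i|^p\le\eta_0$, these errors are admissible for a small constant $\eta_0\le1/(4d)$.

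With probability at least $3/4$, $\omega$ vanishes on the support of $x^{(k)}$. Conditionally on this event, $\mathcal A_k$ has probability at least $1/2$ under the signal $Tx^{(k)}$. Under the zero signal, the data have exactly the same conditional law given that $\omega=Tx^{(k)}$ on this support. Therefore
$$P_{f=0}(\mathcal A_k)\ge\tfrac12\big(\eta/(2d)\big)^d\ge C^{-1}T^{-2q}.$$
Since $R_\nu(0)=1$, summing over $k$ gives $\Lambda_\nu\ge C^{-1}n^{2\nu+1}T^{2-2q}$, which is (10).

iii) Let $x$ be a coordinate vector with $x-\Pi x\ne0$. The sequence $x-\Pi x$ is finitely supported and has no discarded coefficients. Use it to define $\gamma$, $T$, and $\mathcal A_k$ as above. The estimator has the same law under the signals $Tx^{(k)}$ and $T(x^{(k)}-\Pi x^{(k)})$. Thus $\mathcal A_k$ has probability at least $3/4$ under $Tx^{(k)}$. The rest of the argument applies with one outlier instead of $d$. ∎

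With known variance, the unmodified EP estimator falls under part iii). For any fixed $a$ and any threshold levels, it needs $p\ge8$ for a bounded derivative factor. If $p=8$, it also needs $L\asymp n$.

*Corollary 1:* In the setting of Theorem 1, put $\Theta_\nu=1+(n^{2\nu+1}L)^{1/q}/L$. Then
$$\inf_{\hat f}\Lambda_1\asymp\Theta_1,\qquad \frac{\Theta_0}{C\log(2+\Theta_0)}\le\inf_{\hat f}\Lambda_0\le C\Theta_0. \tag{13}$$
In particular, $\Lambda_\nu$ can be kept bounded if and only if $n^{2\nu+1}=O(L^{q-1})$. Such block lengths exist if and only if $pd\ge4\nu+4$.

If $q>1$, one estimator can have both $\Lambda_0=O(\Theta_0)$ and $\Lambda_1=O(\Theta_1)$ if and only if $\Theta_1$ is bounded.

*Proof:* For the upper bounds, take $c=c_0\Theta_\nu$ in (9). For the lower bounds, substitute $\kappa\le\Lambda_1$ or $\kappa\le\Lambda_0\log(2+\Lambda_0)$ in (10).

If $\Theta_1$ is bounded, then $c=c_0$ serves both losses. Suppose instead that $\Theta_1\to\infty$ along a subsequence and $\Lambda_0=O(\Theta_0)$. Since $\Theta_0\le1+\min(n,n^{-2/q}\Theta_1)$, we have $\kappa=o(\Theta_1)$. Then (10) gives $\Lambda_1/\Theta_1\ge C^{-1}(\Theta_1/\kappa)^{q-1}\to\infty$. ∎

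We do not close the logarithmic gap for the signal in (13). It does not affect the criterion for a bounded factor.

## III. Denoising Under Finite Variance

For fixed $a$ and logarithmic blocks, the factors in (13) grow polynomially. Let us find how many scales must be discarded to recover the Gaussian factors. Put
$$m^*=\frac{\log n}{\log(2+L/\log n)}.$$
In this section, constants do not depend on $a$.

*Theorem 2:* i) There are constants $C_1$ and $C_2$ with the following property. If $2^a\ge C_1m^*$, then an estimator of the form (4) satisfies, already for $p=2$,
$$\Lambda_\nu\le C_2\Big(1+\frac{\log n}{L}\Big),\qquad\nu=0,1.$$

ii) Fix any $p\ge2$ and $C'$. If an estimator has $\Lambda_\nu\le C'(1+(\log n)/L)$ for $\nu=0$ or for $\nu=1$, then $2^a\ge m^*/C$, where $C$ may depend on $C'$. This remains true if the errors are restricted to identically distributed Tukey mixtures of two centered normal laws.

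For $L\le\log n$, the required number of discarded scales is therefore $\log_2\log n+O(1)$. In the proof, the maximum over $\mathcal G$ controls many confidence levels at once, as in the sub-Gaussian mean estimators of [8].

*Proof:* i) Let $K$ be the power of two in $[40m^*,80m^*)$. Since $m^*\ge1/2$, we have $K\ge16$.

Divide the circle into dyadic cells of length $rm/n$. On each cell, the functions $F_x$ with $\Pi x=0$ lie in a rescaled copy of one finite-dimensional space of bounded functions. That space is spanned by the restrictions to $[0,1]$ of the integer shifts of the scaling functions. Let $Q$ be the cellwise orthogonal projection onto these copies. Its kernel is bounded by $Cn/m$ and does not connect different cells. Set
$$\rho_i(x)=n\int_{\Delta_i}|F_x-QF_x|. \tag{14}$$
Then (3) holds with
$$U_{ik}=C\mathbf 1\{\operatorname{dist}(i,k)\le C\}+Cm^{-1}\mathbf 1\{\operatorname{dist}(i,k)\le Cm\}.$$

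Let $e$ have at most $g\le K$ nonzero entries. The set $\Omega=\bigcup_{i\in I_\lambda}\Delta_i$ is a union of cells. Within it, $F_e$ is carried by a union $\Omega'$ of at most $Cg$ intervals $\Delta_i$. For large $C_1$,
$$\int_{\Omega'}|QF_e|\le\frac{Cg}{m}\int_\Omega|F_e|\le\frac12\int_\Omega|F_e|.$$
It follows that
$$|\langle w_\lambda,e\rangle|\le C\sqrt h\,n\int_\Omega|F_e|\le C\sqrt h\,n\int_{\Omega'}|F_e-QF_e|\le C\sqrt h\,N_g(\rho(e)).$$
Thus $e$ is $g$-detected if $A$ is large. Lemma 2 now gives $P(Z_\lambda^2>x)\le3(Cg/x)^g$ for all $x>0$ and $g\in\mathcal G$.

For an integer $1\le l\le K/2$, choose $g\in\mathcal G\cap[2l,4l]$ and integrate this bound. We obtain $E|Z_\lambda^2-EZ_\lambda^2|^l\le C^ll!$.

Let $k\le K/2$ be even. Expand the $k$th central moment of the sum over one independent class. It is at most $C^kk!$ times the number of multi-indices of total degree $k$ with no entry equal to one. For $0<t\le1/2$, this number is at most
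$$t^{-k}(1+t^2+t^3+\cdots)^{|B|}\le t^{-k}\exp(2|B|t^2).$$
Take $t^2=k/(4(|B|+k))$ and combine the classes by Minkowski's inequality. This gives $E(S_B-ES_B)^k\le[Ck(|B|+k)]^{k/2}$. Consequently, for $y\ge2ES_B$,
$$E\big[S_B\mathbf 1\{S_B>y\}\big]\le y\Big[\frac{Ck(|B|+k)}{y^2}\Big]^{k/2}. \tag{15}$$

Take $c=c_1(1+(\log n)/L)$ with $c_1$ large, and let $y=c|B|/4$. A scale with $n_j<L$ has at most two blocks. There, (15) with $k=8$ gives $Cn_j^{-3}$, so these scales contribute at most $C$ to (5).

On the other scales, $y\asymp c_1(L+\log n)$. Take $k=K/2$, so that $20m^*\le k\le60\log n$. For large $c_1$, the bracket in (15) is at most $(2+L/\log n)^{-1}$. Hence (15) is at most $yn^{-10}\le Cn^{-9}$. There are at most $n$ blocks, each of weight at most $n^2$, and Lemma 1 completes the proof of i).

ii) We may assume that $m\le\sqrt n$, since otherwise the conclusion is immediate. Put $T^2=24\Lambda_\nu L$ and consider the signals $Tv_\lambda$, with $\lambda$ on scale $a+1$. By (2), $R_\nu(Tv_\lambda)\le3Ln_{a+1}^{2\nu}$. Thus $E(\hat\theta_\lambda-T)^2\le T^2/8$, and the event $\mathcal A_\lambda=\{|\hat\theta_\lambda|\ge T/2\}$ has probability at least $1/2$ under this signal.

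Let the errors have the Tukey law
$$(1-\eta)N(0,\sigma_0^2)+\eta N(0,\tau^2),\qquad \tau^2=2+T^2/m,\qquad\eta=\eta_0\tau^{-p}.$$
Choose $\sigma_0$ to give unit variance. For small $\eta_0$, we have $\sigma_0^2\in[1/2,1]$, and the $p$th moment is at most $\mu_p(1+\eta_0)\le M$.

The density of this law is at most one and at least $\eta$ times the $N(0,\tau^2)$ density. The Kullback–Leibler divergence of its shift by $x$ from the unshifted law is therefore at most
$$\log(\sqrt{2\pi}\,\tau/\eta)+(1+x^2)/(2\tau^2).$$
By (1), $Tv_\lambda$ has at most $Cm$ nonzero entries, each of size at most $C\tau$. The divergence $D$ of the data under $Tv_\lambda$ from the data under zero thus satisfies $D\le Cm\log\tau$.

Data processing gives $D\ge\frac12\log(1/P_{f=0}(\mathcal A_\lambda))-\log2$, so $P_{f=0}(\mathcal A_\lambda)\ge\tau^{-Cm}$. Summing over $\lambda$ at the zero signal yields
$$\Lambda_\nu\ge n_{a+1}(T^2/4)\tau^{-Cm}.$$
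Since $T^2/4\ge\Lambda_\nu$ and $n_{a+1}\ge\sqrt n/2$, we obtain $\log n\le Cm\log\tau$.

Put $y=(\log n)/m$ and $z=2+L/\log n$. Then $\tau^2\le2+24C'zy$, and hence $y\le C\log z+C\log(2+24C'y)$. Because $z\ge2$, this implies $y\le C\log z$, as required. ∎

## IV. Minimum Distance of the Cristina Family

It remains to compute $d$. The cristina construction expands the signal in the symmetric Hardin–Marasovich biwavelets [11], which depend on a parameter $s$. We take $-1/2<s<1/7$. In this range, the primal generators are Lipschitz and the dual generators are continuous. The range contains the orthogonal case $s=-1/5$ and the value $s=-0.3$ used in [10].

Let $\delta(t)$ be the distance from $t$ to the nearest integer, and put
$$W(t)=\sum_{l\ge0}s^l\delta(2^lt).$$
Up to a common normalization, the refinement equations in [10, Table II] have the solution
$$\phi^*(t)=\Big[1-|t|-\tfrac43(1-s)W(t)\Big]\mathbf 1_{[-1,1]}(t),\qquad \phi^{**}(t)=\tfrac{4\sqrt2}{3}(1-s)W(t)\mathbf 1_{[0,1]}(t).$$
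Their integer shifts generate the continuous functions that lie in $\operatorname{span}\{1,t,W(t)\}$ on every interval $[k,k+1]$. Such a function is determined locally by its values at the integers and half-integers. The *interpolation prefilter* identifies the data with these values in the finest space. Both it and its inverse have finite impulse response.

*Proposition 1:* i) For these biwavelets and the interpolation prefilter, $d=2^{a+1}-1$.

ii) Consider a uniwavelet without prefiltering whose reconstruction lowpass filter $H$ has a zero of order $N\ge1$ at $-1$. Then $d\ge2^{a-1}(N+1)$ for $a\ge1$.

*Proof:* i) Rescale so that the retained space has integer knots. The sample points are then the multiples of $1/(2m)$. Since $\delta(2t)\le2\delta(t)$,
$$W(t)=\sum_{l\ge0}s^{2l}\big[\delta(4^lt)+s\,\delta(2\cdot4^lt)\big]\ge(1-2|s|)\delta(t).$$
Thus $\phi^{**}$ has exactly $2m-1$ nonzero samples. Any nonzero function in the space that vanishes at all integers has at least that many.

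Now take a compactly supported function that is nonzero at some integer, and let $k$ be the first such integer. In the local coordinate on $[k-1,k]$, it equals $\alpha t+\beta W(t)$ with $\alpha\ne0$. Since $W(t)=W(1-t)$, it cannot vanish at both $t$ and $1-t$ unless $t=1/2$. This gives $m-1$ nonzero interior samples. There are $m-1$ more just after the last integer at which the function is nonzero. Together with the sample at $k$, this gives $2m-1$.

ii) A nonzero, finitely supported $x$ with $\Pi x=0$ has symbol $u(z^m)H_a(z)$, where $u$ is a nonzero Laurent polynomial and $H_a(z)=\prod_{l=0}^{a-1}H(z^{2^l})$. The factor $H_a$ has a zero of order at least $N$ at every $m$th root of unity other than 1, and $H_a(1)\ne0$.

The coefficients of $H_a$ therefore have the same nonzero sum over each residue class modulo $m$. Hence $x$ is nonzero on every class. Moreover, for $l<N$, the moment $\sum_{i\equiv k\ (\mathrm{mod}\ m)}i^lx_i$ does not depend on $k$.

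The difference of the restrictions of $x$ to two classes is thus a nonzero sequence that annihilates polynomials of degree less than $N$. By the Vandermonde determinant, it has at least $N+1$ nonzero entries. Summing over $m/2$ disjoint pairs of classes proves the claim. ∎

Table I follows from part i) and Corollary 1. Part ii) gives $d\ge9$ for Symmlet 8 with one discarded scale. In that case, finite variance and blocks of length $n^{3/8}$ suffice for bounded oracle factors for both the signal and its derivative.
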